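# Local Search in Sweeps Converges at Rate 1/t for Metric Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

The local search of Charikar and Guha for metric facility location approaches the approximation ratio 3 geometrically when its candidate centers are drawn independently. The clustering algorithm of O'Callaghan, Mishra, Meyerson, Guha, and Motwani runs this search in sweeps, each of which tries every candidate once, and expects the same rate. We show that sweeps are exponentially slower. Our setting has a uniform facility cost, every point as a candidate, and nearest-center assignment after each move. From a worst-case 4-approximate start, the expected ratio after $t$ randomly ordered sweeps is $3+\Theta(1/t)$. The lower bound holds for every rule that orders the sweeps without looking at the data. If such a rule reuses one order, then no fixed number of sweeps brings the worst-case ratio below $3.005$.

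## 1 Introduction

A local search algorithm must decide which move to try next. For the analysis, the convenient choice is an independent random draw at each step, since every good move then has a fair chance of being tried at all times. For an implementation, the convenient choice is a *sweep*, which shuffles the candidates and tries each one once. A sweep neither repeats nor overlooks a candidate, so one might expect it to do at least as well.

O'Callaghan et al. [11] rely on this expectation in LOCALSEARCH, the subroutine of their streaming clustering algorithm. They take the local move of Charikar and Guha [2] and apply it in randomly ordered sweeps. Citing [2], they expect each sweep to remove a constant fraction of the gap to the best achievable cost. They use this rate to set the number of sweeps and to motivate their stopping rule. The analysis in [2], however, is for independent draws. This paper determines the rate for sweeps.

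**The Convergence Problem** In facility location we open centers at a price $z$ each, and we also pay the distance from each point to its center. A solution that the Charikar–Guha move cannot improve costs at most 3 times the optimum. We ask how fast the search approaches this guarantee. On $n$ points, starting from a constant-factor approximation, $O(n\log(1/\epsilon))$ independent draws give expected ratio $3+\epsilon$. This is the work of $O(\log(1/\epsilon))$ sweeps.

**Overview of Results** We show that $\Theta(1/\epsilon)$ sweeps are necessary and sufficient. Section 2 defines the search, in which every point is a candidate and points go to their nearest center after each move. From a worst-case 4-approximate start, the expected ratios after $tn$ steps are as follows.

| Choice of candidates | Worst-case expected ratio |
|---|---|
| Independent draws [2] | at most $3+e^{-\Omega(t)}$ |
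| A fresh random order in each sweep | $3+\Theta(1/t)$ |
| Any data-independent sequence of orders | at least $3+\Omega(1/t)$ |
| One data-independent order, reused | at least $3.005$ |

Section 3 proves the lower bounds. We construct an instance in which the search, through moves that each lower the cost slightly, keeps shifting its excess cost onto clusters whose optimal centers have already been tried in the current sweep. The excess is exposed only briefly, when a new sweep begins. The same instance slows down the scaled search of [2], whose guarantee is $1+\sqrt2$.

Section 4 proves the matching upper bound. Thus random reshuffling has the best possible rate among data-independent sweeps. The conclusion of [11] that a constant number of sweeps suffices is correct for each fixed $\epsilon$, although the geometric rate is not.

Our lower bounds concern general metrics and a chosen initial solution. We do not claim them for squared Euclidean distances, or for the particular initial solution computed in [11].

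**Related Work** Korupolu, Plaxton, and Rajaraman [10] first proved a constant ratio for local search in facility location. Charikar and Guha [2] introduced the move studied here, and theirs is the closest earlier result. Arya et al. [1] proved a tight ratio of 3 for additions, deletions, and swaps, and Gupta and Tangwongsan [5] simplified the analysis. Claim 6 below extends the standard inequalities of these papers to the case where some optimal centers are unavailable. Sampled local search has since been used in dynamic facility location [4]. We know of no earlier upper or lower bound on the rate of this search under sweeps.

In continuous optimization, reshuffling beats independent sampling in several settings [6, 9], although not always [3, 13], and correlated orders can do better still on some functions [12]. For submodular maximization, Huang, Thiery, and Ward [7] approach the local search guarantee at rate $O(1/t)$ in $t$ passes. They require each move to gain a prescribed margin, whereas the search studied here accepts every improvement. The idea of making local search simulate a machine comes from the theory of PLS-completeness [8].

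## 2 Preliminaries

We write $u^+=\max(u,0)$.

**Definition 1 (The Facility Location Problem)** *We are given a list $N$ of $n$ points in a metric space, with repetitions allowed, and a price $z>0$. A solution is a nonempty set $S$ of locations of points of $N$, called the open facilities. Each point $j$ is a member of a nearest open facility, at distance $d_j$, with ties broken arbitrarily. The cost of $S$ is*
$$FC(S)=z|S|+\sum_{j\in N}d_j ,$$
*and $OPT$ is the least cost of a solution.*

Points may have positive weights, in which case their distances are weighted accordingly in every sum. For $y\in N$ and $p\in S$, let
$$save(y)=\sum_{j\in N}\big(d_j-d(j,y)\big)^+,\qquad loss(p,y)=\sum_{\text{members } j\text{ of }p}\big(d(j,y)-d_j\big)^+,$$
$$gain(y)=-z+save(y)+\sum_{p\in S}\big(z-loss(p,y)\big)^+ .$$
This is the gain function of [2, 11]. If $y$ is already open, the term $p=y$ cancels the charge $-z$.

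To *visit* $y$ is to do the following. If $gain(y)>0$, close every $p$ with $loss(p,y)<z$, open $y$, and assign each point to a nearest open facility. Otherwise do nothing. A visit lowers the cost by at least $gain(y)^+$. As in Algorithm CG of [11], every point is a candidate. Nearest-center assignment is the convention of their Algorithm FL, and we apply it after every move.

**Definition 2 (Oblivious Schedule)** *An oblivious schedule of $t$ sweeps specifies, for each $n$, a probability distribution on sequences $(\pi_1,\dots,\pi_t)$ of permutations of $\{1,\dots,n\}$. Random reshuffling is the schedule in which the permutations are independent and uniform.*

The permutations may be correlated in any way. For example, a schedule may reverse its order after each sweep.

**Algorithm SWEEP**(data set $N$, price $z$, initial solution $S$, schedule)

1. Draw $(\pi_1,\dots,\pi_t)$ from the schedule.
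2. For $u=1,\dots,t$, visit the points of $N$ in the order $\pi_u$.
3. Return the current solution.

## 3 A Lower Bound for Sweeps

**Theorem 1** *Let $t\ge1$ and $0<\delta<1$. For every oblivious schedule of $t$ sweeps there are a metric instance with unit weights and an initial solution of cost at most $4\,OPT$ such that, with probability at least $1-\delta$, SWEEP returns a solution of cost at least*
$$\Big(3+\frac1{200t}\Big)OPT .$$
*For fixed $\delta$, the number of points is polynomial in $t$.*

Since no solution costs less than $OPT$, the choice $\delta=1/(1000t)$ gives expected ratio at least $3+1/(400t)$.

**Theorem 2** *If the schedule always has $\pi_1=\dots=\pi_t$, then Theorem 1 holds with $3+1/200$ in place of $3+1/(200t)$.*

The instance contains an array of clients, each column of which has its own optimal center, called a hub. The search instead serves each row from a facility called a shuttle, at a total cost of almost exactly $3\,OPT$. The columns are divided into groups. In each group one column, the hole, is served badly, and this lifts the ratio above 3. Visiting the hub of the hole would repair it. Visiting any other hub of the group sets off a chain of moves that transfers the hole to the column just visited, where it is safe for the rest of the sweep.

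### 3.1 The Instance

Let $M\ge50$ be an integer, to be chosen later, and set
$$f=\max\{11,\lceil\log_2(2/\delta)\rceil\},\qquad L=8f,\qquad T=tM,\qquad W=L(M-1),$$
$$B=W-L+f+1,\qquad D=LM+B=2W+f+1,\qquad z=2W-3 .$$
Divide the *columns* $1,\dots,LM$ into *groups* $A_1,\dots,A_L$ of size $M$. The instance also depends on a function $h$. For $a\in A_g$ and $0\le\tau\le T$, the value $h(a,\tau)$ is a column of $A_g$, and
$$h(a,\tau)=a\quad\text{unless $M$ divides }\tau. \tag{1}$$

**Control Sites** These locations will record the visits to hubs. They are:

- a *hub* $o_a$ for each column $a$;
- a *marker* $x_{a,\tau}$ for each column $a$ and $0\le\tau\le T$, which is said to *display* $h(a,\tau)$;
- a *fuel site* $r_{g,\tau}$ for each group $g$ and $1\le\tau\le T$;
- two *anchors* $v_1,v_2$.

The *successors* of $o_a$ are the markers $x_{a,\tau}$ with $\tau\ge1$. The successors of $r_{g,\tau}$ are the markers $x_{a,\tau}$ with $a\in A_g$. The successors of a marker are the hubs of its group. Anchors have no successors.

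Let $\nu$ be the number of control sites, and put $K=60z\nu$ and $\eta=1/(40KLM)$.

**The Core** There are $K$ *rows*, indexed modulo $K$. Row $i$ has a *red client* $c_{i,a}$ for each column $a$, and *blue clients* $c'_{i,1},\dots,c'_{i,B}$. Each client has weight 1. The row also has a *depot* $q_i$, and a *shuttle* $p_{i,H}$ for each set $H$ that contains exactly one column of each group. Finally, there are *roots* $o'_1,\dots,o'_B$.

The control sites, depots, shuttles, and roots are the *sites*. Sites and clients together form the *core*, on which we place the following bipartite graph.

| Edge | Length |
|---|---|
| $p_{i,H}$ to $c_{i,a}$, for $a\notin H$ | $1$ |
| $p_{i,H}$ to $c_{i,a}$, for $a\in H$ | $2+\eta$ |
| $o_a$ to $c_{i,a}$ | $1+\eta$ |
| $q_{i+a}$ to $c_{i,a}$ | $2$ |
| $q_i$ to $c'_{i,\beta}$ | $1$ |
| $o'_\beta$ to $c'_{i,\beta}$ | $1+\eta$ |

The distance between two core locations is the smaller of 4 and their shortest-path distance. This is a metric in which every edge is a shortest path. Distinct clients are at least 2 apart. A site and a client that are not adjacent are at least 3 apart. Any path from a red client, hub, or shuttle to a blue client, root, or depot uses an edge of length 2.

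**Control Points** A *profile* with *default* $\omega$ is a function $\psi$ from the core to $[0,\omega]$. We realize it by $\omega/\eta$ new *control points* of weight $\eta$, each at distance $10+\psi(y)/\omega$ from every core location $y$. Any two control points are 20 apart. The triangle inequality still holds, because distinct core locations are between 1 and 4 apart and all distances from control points to the core lie in $[10,11]$.

Serving these points from $y$ costs $10\omega+\psi(y)$. In calculations of gain, the profile therefore acts as a client with cost function $\psi$. We use the following profiles, each equal to its default wherever no value is given.

| Profile | Values | Default |
|---|---|---|
| *Lock* $(p,e)$, for each control site $p$ and $e\in\{1,2\}$ | $0$ at $p$; $1$ at the successors of $p$; $\frac12$ at $v_e$ unless $p$ is an anchor | $2z$ |
| *Spring* $g$, for each group | $0$ at the hubs of group $g$ | $z-4$ |
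| *Link* $(g,\tau)$, for each group and $0\le\tau\le T$ | $0$ at $r_{g,\tau}$ and at all $x_{a,\tau+1}$ with $a\in A_g$, where these exist | $2$ |
| *Bait* $(i,a)$, for each row $i$ and column $a\in A_g$ | $0$ at the hubs of group $g$ and at its markers that do not display $a$; $2\eta$ at all $p_{i,H}$ with $a\in H$ | $4\eta$ |

The locks allow a control site to be closed only by a successor. The spring and links make a group consume one fuel site, in order, per visit to a hub. The baits draw the hole to the displayed column. The baits have total weight $1/10$, and all profiles together have weight at most $5z\nu$.

**Multiplicities** Call the shuttles and markers *fast*. We place $Q$ points at each fast site, with $Q$ chosen in Section 3.3, and one point at each other site. Each of these points has weight $1/\Lambda$. Here $\Lambda$ is the least multiple of $1/\eta$ that makes their total weight at most $\eta/100$.

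We then split each client and each control point into coincident points of weight $1/\Lambda$. Multiplying all weights and $z$ by $\Lambda$ gives an instance with unit weights, on which the search behaves identically. We calculate with the unscaled weights.

### 3.2 The Moves of the Search

Consider a solution that consists of both anchors, all depots, one shuttle $p_{i,H_i}$ in each row, and the following sites for each group $g$: exactly one of its hubs and markers, and the fuel sites $r_{g,\tau+1},\dots,r_{g,T}$ for some $\tau\in\{0,\dots,T\}$. We call $\tau$ the *counter* of the group, and the elements of $H_i$ the *holes* of row $i$. The group is

- *resting at $a$* if a marker $x_{b,\tau}$ displaying $a$ is open and every row has hole $a$;
- *moving to $a$* if such a marker is open and some row does not have hole $a$;
- *signalled at $b$* if $o_b$ is open, $\tau<T$, and all rows have a common hole $a\ne b$ in the group;
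- *dead* if a hub $o_a$ is open and every row has hole $a$.

Moving and signalled groups are *active*. The solution is *regular* if every group is in one of these four states, at most one group is active, and at most $f$ groups are dead.

In a regular solution, each open shuttle serves the $W$ red clients of its row that are not holes, and each depot serves its $B$ blue clients. A hole $c_{i,a}$ is served by $q_{i+a}$ at distance 2, unless its group is dead, in which case it is served by $o_a$. Each resting group gives each depot exactly one red member. Hence each depot has at least $L-f-1=W-B$ red members.

**Claim 1** *We have $KD\le OPT\le K(D+1)$. Every regular solution has cost between $(3+\frac1{4M})OPT$ and $4\,OPT$.*

**Proof:** Each of the $KD$ client locations either is open or pays at least 1, so $OPT\ge KD$. Opening the hubs and roots costs at most
$$zD+(1+\eta)KD+55z\nu+\eta\le K(D+1),$$
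since $D\le2LM\le\nu$.

A regular solution opens at least $2K$ facilities. Every client pays at least 1, and at least $L-f=7f$ clients in each row pay 2. Since $2z=2D-2f-8$ and $f\ge11$, the cost is at least
$$K(2z+D+7f)=K\big(3(D+1)+5f-11\big)\ge K\big(3(D+1)+4f\big). \tag{2}$$
As $D+1\le 2LM=16fM$, the lower bound follows. The cost is at most $K(2z+D+L)+56z\nu+\eta\le4KD$. □

In the next claim we ignore the small weight placed at the sites. We restore it at the end of the proof of Claim 3.

**Claim 2** *Consider a regular solution. If $y$ is a client, then $gain(y)\le-1$. If $y$ is any other location and $p\ne y$ is open, then $loss(p,y)\ge z+1$, unless $y$ is a successor of $p$, or $p$ and $y$ are shuttles of the same row.*

**Proof:** We bound $loss(p,y)$ for each kind of open facility $p$ and each $y\ne p$.

Let $p$ be a control site. Both of its locks are its members. If $y$ is not a successor, at least one of them loses $2z$ or more. This holds even when $y$ is an anchor, because the two locks use different anchors.

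Let $p$ be the open shuttle of row $i$, and suppose $y$ is not a shuttle of that row. If $y$ is a red client of row $i$, the loss is at least $W-1$. Otherwise at most one red client of row $i$ is at distance less than 3 from $y$. Indeed, a hub or depot is adjacent to at most one of them, as $K\ge LM$, and any other client is that close to one only through a shared hub. So the loss is at least $2(W-1)=z+1$.

Let $p$ be the depot $q_i$. There are four cases.

- If $y$ is a root or another depot, then all but at most one blue member are at distance at least 3 from $y$, and all red members are at distance 4. The loss is at least $2(B-1)+2(W-B)=z+1$.
- If $y$ is a blue client of row $i$, the loss is at least $B-1$.
- If $y$ is a red client adjacent to $q_i$, the loss is at least $2B\ge z-2L$.
- Otherwise all but at most one blue member are at distance at least 4 from $y$. The loss is at least $3(B-1)\ge z+1$.

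This proves the second assertion. If $y$ is a client, then $save(y)\le2$, because every client is already within distance 2 of a facility and every profile takes its default at $y$. The bounds above then give $gain(y)\le3+2L-W$ for a red client and $gain(y)\le3-B$ for a blue one. □

**Claim 3** *Let $y$ be visited in a regular solution. If $y$ is a hub, assume that no group is active. The solution changes in exactly the following cases.*

1. *The point $y$ is a hub of a resting group. Then $y$ replaces the open marker of that group.*
2. *Group $g$ is signalled at $b$ with counter $\tau$, and $y=x_{b,\tau+1}$. Then $y$ replaces $o_b$ and $r_{g,\tau+1}$.*
3. *Group $g$ is moving to $a$, and $y=p_{i,H}$, where $a\notin H_i$ and $H$ is $H_i$ with its column in $A_g$ changed to $a$. Then $y$ replaces $p_{i,H_i}$.*

**Proof:** Claim 2 tells us which facilities $y$ might close. A profile currently served at its default contributes no loss when $y$ is in the core. The locks of a closed control site are served by the anchors, so they save 1 in total when that site is visited and nothing when another core location is visited. The locks of an open control site lose 2 in total at a successor.

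*Open locations.* If $y$ is open, it is not a successor of an open site, and it is not a second shuttle of a row. Thus $gain(y)=0$. From now on $y$ is closed.

*Clients, roots, fuel sites, and control points.* Clients are covered by Claim 2. The others close nothing and save at most 3, so their gain is at most $3-z$.

*Hubs.* A hub of a dead group closes nothing and saves 1. A hub of a resting group saves at least $1+(z-4)$ from its locks and the spring. The open marker of the group loses at most 4, from its locks and one link. So the gain is at least $z-7$, and case 1 occurs.

*Markers.* Let $y=x_{b,\sigma}$, where $b\in A_g$ and group $g$ has counter $\tau$. It saves 1 from its locks, at most $0.1$ from baits, and at most 2 from link $(g,\sigma-1)$. It can close only two sites:

- $r_{g,\sigma}$, which is open exactly when $\sigma>\tau$. The loss is 4, from its locks and link $(g,\sigma)$.
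- $o_b$, if the group is signalled at $b$ and $\sigma\ge1$. The loss is between $z-2$ and $z-1.9$, from its locks, the spring, and baits.

The open hub of a dead group has $K$ clients as members, so its loss is at least $2K>z+1$.

If $r_{g,\sigma}$ is closed, then $gain(y)\le-z+3.1+2$. If the group is not signalled at $b$, then $gain(y)\le-z+3.1+(z-4)=-0.9$. Suppose therefore that it is signalled at $b$ and $\sigma>\tau$. If $\sigma\ge\tau+2$, then $r_{g,\sigma-1}$ is open and the link saves nothing, so
$$gain(y)\le-z+1.1+(z-4)+2=-0.9 .$$
If $\sigma=\tau+1$, the link saves 2, so
$$gain(y)\ge-z+3+(z-4)+1.9=0.9 .$$
This is case 2.

*Shuttles.* Let $y=p_{i,H}$ with $H\ne H_i$. Only $p_{i,H_i}$ can be closed, and its loss is at most $L(1+3\eta)\le z-1$. Hence $gain(y)=save(y)-loss(p_{i,H_i},y)$. This is a sum over the groups in which the hole changes, say from $a$ to $a'$.

The client $c_{i,a'}$ loses $1+\eta$. The client $c_{i,a}$ saves 1, or $\eta$ if the group is dead. Bait $(i,a')$ saves $2\eta$ if the open marker displays $a'$, and bait $(i,a)$ loses $2\eta$ if it displays $a$. The baits contribute nothing else. The contribution of the group is therefore

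- $-3\eta$ if it is resting, $-1$ if it is dead, and $-\eta$ if it is signalled;
- $+\eta$ if it is moving to $a'$, and at most $-\eta$ if it is moving to another column.

At most one group is active. So the gain is $\eta$ in case 3, and at most $-\eta$ otherwise.

Finally, restore the weight at the sites. It increases each loss by at most $11\eta/100$, and changes each gain by at most that amount. Every closed location had gain of absolute value at least $\eta$. In the three moves, every loss differed from $z$ by at least 1. Open locations still have gain 0. Hence the moves are unchanged. □

### 3.3 Defeating the Schedule

The chain of moves started by one hub must finish before the next hub is visited. Call an order of $N$ *good* if each hub is followed, before the next hub or the end of the order, by two disjoint intervals that each contain a point at every fast site. Let $\phi$ be the number of fast sites, and set
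$$J=\lceil20t(LM)^2/\delta\rceil,\qquad Q=\lceil J\ln(4tJ\phi/\delta)\rceil .$$

**Claim 4** *A uniformly random order is good with probability at least $1-\delta/(2t)$.*

**Proof:** Generate the order by giving the points independent uniform times in $[0,1)$, and divide this interval into $J$ equal slots. With probability at least $1-5(LM)^2/J$, no hub lies in the last two slots and the slot numbers of any two hubs differ by at least 3. With probability at least $1-J\phi e^{-Q/J}$, every slot contains a point at every fast site. Each failure probability is at most $\delta/(4t)$, and the two events together make the order good. □

We start the search with every group resting and every counter equal to 0. The open marker of group $g$ is $x_{b,0}$, where $b$ is its lowest column.

Call group $g$ *unlucky* if, in some sweep $u$, the first of its hubs to be visited has column $h(b,(u-1)M)$. Here $b$ is the column of its last hub in sweep $u-1$, or its lowest column if $u=1$. This property depends only on $h$ and the orders.

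**Claim 5** *If all $t$ orders are good and at most $f$ groups are unlucky, then SWEEP returns a regular solution.*

**Proof:** We show by induction that the following holds before each visit to a hub and at the end of each sweep. The solution is regular, no group is active, and only unlucky groups are dead. Moreover, a living group that has had $\tau\ge1$ visits to its hubs, the last being to $o_b$, has open marker $x_{b,\tau}$.

While no group is active, Claim 3 shows that only a visit to a hub $o_{b'}$ of a living group can change the solution. Let that group have open marker $x_{b,\tau}$, so that it rests at $h(b,\tau)$. Each hub is a single point, so the group receives exactly $M$ hub visits per sweep, and $\tau<T$.

Suppose $b'=h(b,\tau)$. If $M$ did not divide $\tau$, then (1) would give $b'=b$, and $o_b$ would be visited twice in one sweep. So $M$ divides $\tau$ and the group is unlucky. It becomes dead, and the solution remains regular.

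Otherwise the group becomes signalled at $b'$. By the end of the first interval guaranteed by goodness, $x_{b',\tau+1}$ has been opened by case 2 of Claim 3. By the end of the second, every row has moved its hole to $h(b',\tau+1)$ by case 3. All intermediate solutions are regular, so no other move occurs. The group is then resting again. □

**Proof of Theorem 1:** Take $M=50t$. For each group $g$ and each multiple $\tau$ of $M$ in $[0,T]$, choose an independent uniform column of $A_g$, and let $h(a,\tau)$ be this column for all $a\in A_g$. The number of points does not depend on these choices. List the points in a uniformly random order, independent of $h$.

Whatever the schedule, each sweep taken by itself now visits $N$ in a uniformly random order. By Claim 4, all sweeps are good with probability at least $1-\delta/2$.

Given the orders, the groups are unlucky independently, each with probability at most $t/M=1/50$. The probability that more than $f$ are unlucky is at most
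$$\binom{8f}{f}50^{-f}\le(8e/50)^f\le2^{-f}\le\delta/2 .$$
By Claims 5 and 1, the returned solution costs at least $(3+\frac1{200t})OPT$ with probability at least $1-\delta$. By averaging, this holds for some fixed $h$ and some fixed listing. The initial solution is regular, so it costs at most $4\,OPT$.

For fixed $\delta$, the number $L$ is constant. Then $K$, $M^L$, $Q$, and $\Lambda$ are polynomial in $t$, and so is $n$. □

**Proof of Theorem 2:** Take $M=50$. Choose the listing and the values $h(a,0)$ as above, and let $h(a,\tau)=a$ for all $\tau\ge1$. When one order is reused, the last hub of a group in one sweep differs from its first hub in the next. A group can therefore be unlucky only in the first sweep, which has probability $1/50$. The rest of the proof is unchanged. □

**Scaling the Price** Charikar and Guha [2] improve their guarantee to $1+\sqrt2+\epsilon$ by running the search with the price multiplied by $\sqrt2$. Our instance applies here as well. Let the true price be $z/\sqrt2$, so that the search behaves exactly as above. The optimum still lies between $KD$ and $K(D+1)$. As in (2), the true cost of a regular solution is at least
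$$K(\sqrt2\,z+D+7f)\ge K\big((1+\sqrt2)(D+1)+4f\big).$$
Thus Theorems 1 and 2 hold for the scaled search with $1+\sqrt2$ in place of 3.

## 4 A Matching Upper Bound

**Theorem 3** *On any metric instance, let the initial solution cost at most $\alpha\,OPT$, and let $t\ge1$. After $\lceil33\ln\alpha\rceil+t$ sweeps of random reshuffling, the expected cost is at most $(3+924/t)\,OPT$.*

The lower bound hid the excess cost in clusters whose centers had been visited. We now show that, after a small fraction $s$ of a sweep, such clusters can hide only $O(s\cdot OPT)$ in expectation.

### 4.1 Clusters Whose Centers Have Been Visited

Fix a set $O\subseteq N$ of optimal centers. For $o\in O$, let $N_o$ be its cluster and $w_o$ the weight of that cluster. Write $d_j^*=d(j,o)$ for $j\in N_o$, and let
$$C_o^*=\sum_{j\in N_o}d_j^*,\qquad OPT_o=z+C_o^*,\qquad \rho_o=OPT_o/w_o .$$
For each $o$, fix a listing $y_0=o,y_1,\dots,y_{n-1}$ of $N$ in nondecreasing order of distance from $o$.

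Consider a moment before the end of a sweep, with current solution $S$. Let $m_o$ be the least index in this listing of a point not yet visited in the sweep, and call that point $y(o)$. Let $V=\{o:m_o\ge1\}$ be the set of visited optimal centers. Put $R_o=2(m_o+1)^2\rho_o$ for $o\in V$, and $R_o=0$ otherwise.

**Theorem 4** *For every $o\in O$, either $d(o,y(o))\le R_o$ or $d(o,S)\le R_o$.*

**Proof:** If $o\notin V$, then $y(o)=o$. So let $o\in V$, drop the subscript $o$, and suppose $d(o,y_m)>R$.

When $o$ was visited, either it was opened or $save(o)\le z$. In both cases $\sum_{j\in N_o}d_j\le C^*+z$ just afterward. Averaging the inequality $d(o,S)\le d_j^*+d_j$ over $N_o$ shows that $d(o,S)\le2\rho$ at that moment.

Divide $(2\rho,R]$ into $m$ intervals of length $\Delta=(2m+4)\rho$. Only $y_1,\dots,y_{m-1}$ can have their distance from $o$ in this range. So one interval $(\gamma,\gamma+\Delta]$ contains no such distance. We show that no later visit destroys the property $d(o,S)\le\gamma$.

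Assume the property holds. By Markov's inequality, the points of $N_o$ within $2\rho$ of $o$ have weight at least $w/2$. Each of them has $d_j\le\gamma+2\rho$. Its facility is therefore within $\gamma+4\rho$ of $o$, and hence within $\gamma$. There are at most $m$ such facilities, so one of them, $p$, serves weight at least $w/(2m)$ of these points.

A move that opens a point within $\gamma$ of $o$ preserves the property. Any other point $y$ has $d(o,y)>\gamma+\Delta$, so
$$loss(p,y)>\frac{w}{2m}(\Delta-4\rho)=w\rho\ge z,$$
and $p$ stays open. □

Let $G$ be the sum of $gain(y)^+$ over the points not yet visited in the sweep.

**Claim 6** $\displaystyle FC(S)\le3\,OPT+4G+7\sum_{o\in V}(m_o+1)^2\,OPT_o .$

**Proof:** For $U\subseteq O$, let $C_U$ be the sum of $d_j$ over the clusters of $U$. We first show that
$$C_U\le G+\sum_{o\in U}(OPT_o+w_oR_o). \tag{3}$$
If $d(o,S)\le R_o$, then $C_{\{o\}}\le C_o^*+w_oR_o$. For every other $o\in U$, Theorem 4 shows that $N_o$ contributes at least $C_{\{o\}}-C_o^*-w_oR_o$ to $save(y(o))$. The clusters are disjoint, and $save(y)\le gain(y)+z$. Summing over the distinct points $y(o)$ that arise gives (3).

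Next we bound the facility cost. Call an open facility *inner* if, for some $o$, it is at the location of one of the first $m_o$ points in the listing for $o$. There are at most $\sum_{o\in V}m_o$ inner facilities.

Any other open facility $p$ satisfies $d(o,y(o))\le d(o,p)$ for all $o$. For a member $j\in N_o$ of $p$, this gives
$$d(p,y(o))\le\lambda_j(d_j+d_j^*),$$
where $\lambda_j=2$ if $o\in V$ and $\lambda_j=1$ otherwise. Assign $p$ to its nearest point $y$ in $\{y(o):o\in O\}$. Each member of $p$ loses at most $d(p,y)$ by moving to $y$. So $loss(p,y)$ is at most the sum of $\lambda_j(d_j+d_j^*)$ over the members of $p$.

Now $gain(y)\ge-z+\sum_p(z-loss(p,y))$, where the sum is over the facilities assigned to $y$. Summing over the at most $|O|$ distinct points $y$, and adding the inner facilities, we obtain
$$z|S|\le G+OPT+C_O+C_V+\sum_{o\in V}(C_o^*+m_oz).$$
Add $C_O$ to both sides and apply (3) three times:
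$$FC(S)\le4G+3\,OPT+\sum_{o\in V}\big(3w_oR_o+(m_o+1)OPT_o\big).$$
The claim follows because $w_oR_o=2(m_o+1)^2OPT_o$. □

When no point has been visited, the last sum is empty. Claim 6 then says that a uniformly random visit removes at least a $1/(4n)$ fraction of $FC(S)-3\,OPT$ in expectation. This is the geometric rate of [2] for independent draws.

### 4.2 The Progress of One Sweep

**Proof of Theorem 3:** Consider one sweep. Let $e_\ell=\mathbf E[FC(S)]/OPT-3$ after $\ell$ of its visits. This quantity does not increase with $\ell$.

The visited points form a uniformly random set of size $\ell$, so $\Pr[m_o\ge j]\le(\ell/n)^j$. For $\ell\le n/4$, the last term in Claim 6 therefore has expectation at most
$$7\,OPT\sum_{j\ge1}(j+1)^2(\ell/n)^j\le56\,(\ell/n)\,OPT .$$
Given the past, the next point is uniform among the unvisited ones, and its visit lowers the cost by at least $G/n$ in expectation. Thus, for $\ell\le n/4$,
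$$e_\ell-e_{\ell+1}\ge\frac{e_\ell-56\ell/n}{4n}.$$

Suppose $e_n>0$, and let $s=\min\{1/4,\ e_n/112\}$. There are at least $sn$ integers $\ell$ in $[0,sn]$, and for each of them the right side is at least $e_n/(8n)$. Hence
$$e_0\ge e_n+\min\Big\{\frac{e_n}{32},\ \frac{e_n^2}{896}\Big\}. \tag{4}$$

If a sweep ends with $e_n\ge28$, then (4) gives $e_n\le\frac{32}{33}e_0$. So the excess is at most 28 after $\lceil33\ln\alpha\rceil$ sweeps. In every later sweep that ends with $e_n>0$, inequality (4) gives
$$\frac1{e_n}-\frac1{e_0}\ge\frac1{896+e_n}\ge\frac1{924}.$$
After $t$ further sweeps the excess is therefore at most $924/t$. □

Together, Theorems 1 and 3 show that no data-independent ordering of the sweeps improves on the worst-case rate of random reshuffling by more than a constant factor. Drawing candidates with replacement restores the geometric rate at the same cost per step. It remains open whether the slow rate also occurs for squared Euclidean distances, or from the initial solution used in [11].
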